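# How Much Can Post-Processing Improve on Polyak Averaging? Minimax High-Probability Bounds for One Stochastic Approximation Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general-purpose theorem of Khodadadian and Zubeldia bounds the error of averaged stochastic approximation (SA) by a statistical term plus a term caused by the curvature of the operator. We ask whether any other function of the same iterates can avoid the second term. For contractive operators with Gaussian noise, we determine the optimal high-probability error up to constants, simultaneously in the horizon $k$, the dimension $d$, the curvature and the confidence level. When $d\ge\log k$, nothing improves on averaging by more than a constant factor. In fixed dimension, with step sizes of order $k^{-\xi}$ and $0<\xi<1/2$, the optimal squared error is $k^{-(4+2\xi d)/(4+d)}$, against $k^{-2\xi}$ for averaging. We also find the exact asymptotic ratio of the two errors across the transition at $d\asymp\log k$.

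## 1 Introduction

Stochastic approximation finds the fixed point $x^*$ of an operator $\bar F:\mathbb R^d\to\mathbb R^d$ from noisy evaluations, through the recursion
$$x_{k+1}=(1-\alpha_k)x_k+\alpha_kF(x_k,w_{k+1}),\qquad \alpha_k=\alpha/(k+h)^\xi. \tag{1}$$
The usual output is the Polyak–Ruppert average $y_k=\frac1{k+1}\sum_{i=0}^kx_i$ [15].

Khodadadian and Zubeldia [11] treat averaging as a step applied to a given trajectory. They assume that $\|x_i-x^*\|^2\le\alpha_if$ for all $i\le k$ with high probability, where $f=f(\delta,k)$. For additive noise and an operator that is globally pseudo-smooth with constant $N$, they obtain, with probability $1-\delta$,
$$\|y_k-x^*\|^2\lesssim\min\Big\{\frac{d+\log(1/\delta)}k+\frac f{k^2\alpha_k}+N^2\alpha_k^2f^2,\ \ \alpha_kf\Big\}. \tag{2}$$
They show by an example that the term $\log(1/\delta)/k$ is tight.

The curvature term $N^2\alpha_k^2f^2$ is what forces $\xi>1/2$ for nonlinear operators in their analysis, and it leads to their recommendation $\xi=2/3$. It could come from the proof, from the choice to average, or from a lack of information in the trajectory itself. This paper determines how much of it is of the third kind.

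### 1.1 Our Contributions

We allow the output to be any function of $x_0,\dots,x_k$. With $\ell=\log(1/\delta)$, we prove that the best possible squared error at confidence $1-\delta$ has order
$$\frac{d+\ell}k+\min\Big\{(Nd\alpha_k)^{\frac{2d}{d+4}}\Big(\frac\ell k\Big)^{\frac4{d+4}},\ (d\alpha_k)^{\frac d{d+2}}\Big(\frac\ell k\Big)^{\frac2{d+2}}\Big\}. \tag{3}$$
The constants do not depend on $d$, $N$, $k$ or $\delta$.

This has three consequences. First, for $d\ge\log(k/\delta)$ the bound (2), including its factor $f^2$ and both branches of its minimum, is optimal among all estimators. Second, in fixed dimension a data-dependent convex combination of the iterates beats averaging by a power of $k$ when $0<\xi<1/2$. Third, with $\xi=2/3$, no output of stochastic gradient descent (SGD) has worst-case squared error $O(d/k)$ until $k$ is of order $d^3$.

We also compute exact constants when the curvature term dominates. The optimal error is then $(1-\xi)u$ times that of averaging, where $u\in[0,1]$ is an explicit function of the limit of $d^{-1}\log(kd\alpha_k^2)$.

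## 2 Related Work

**Concentration of SA.** Bounds on unaveraged iterates appear in [1, 5], and [11] transfers such bounds to the average. Our bound for $y_k$ combines the classical decomposition of [15] with Gaussian concentration, as in [8], and we do not claim it as new.

**Lower bounds for averaging.** A bias of order $\alpha_k$ is a known feature of $y_k$. See [7] for constant steps and [12] for Markovian noise. Recent scalar examples show that it limits Gaussian approximation [3, 18], and [19] shows that tail averaging can fail without a Lipschitz Hessian. These results concern a specified average. They leave open whether a correction, such as Richardson–Romberg extrapolation [7] along the run, could help. Lower bounds over all functions of a trajectory are known for estimating the asymptotic covariance, due to Ni and Huo and adapted in [3, Section 3]. We know of no earlier bound of this kind for $x^*$ that exceeds the parametric rate.

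**Root estimation from a given design.** Frees and Ruppert [9] fit least squares to the data from a sequentially designed experiment. Passive stochastic approximation [10, 14] estimates a root from independent design points, at nonparametric rates of the type in [16]. We borrow the two-point bump argument from that literature [17], and the minimax quantile formulation from [13]. Here the design points are dependent, are generated by the unknown operator, and shrink toward the target. We also need bounds that are uniform in the dimension.

## 3 Stochastic Approximation and Its Post-Processing

Throughout, $\|\cdot\|$ is the Euclidean norm, $\gamma\in(0,1)$ is fixed, and $\nu=1-\gamma$.

**Assumption 1.** In (1), $x_0=0$, $\xi\in[0,1)$, $h>1$ and $0<\alpha_0\le1$. Moreover $F(x,w)=\bar F(x)+w$, and the $w_i$ are i.i.d. $\mathcal N(0,I_d)$.

**Assumption 2.** The operator $\bar F$ is a differentiable $\gamma$-contraction whose fixed point satisfies $\|x^*\|\le\sqrt d$. With $J$ its Jacobian at $x^*$,
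$$\|\bar F(x)-x^*-J(x-x^*)\|\le N\|x-x^*\|^2\qquad\text{for all }x.$$

The last condition is the pseudo-smoothness of [11], imposed globally. We allow $N=\infty$, which removes it. For $N<\infty$, all hypotheses of the main theorem of [11] hold, and Lemma 1 gives $f=C(d+\log((k+1)/\delta))$. Our lower bounds therefore apply to their framework. Our upper bounds use the Gaussian noise.

An *estimator* $\hat x$ is a measurable function of $x_0,\dots,x_k$. It may depend on the step sizes and on $\gamma,N,\delta$. Define
$$\mathcal E_k(\hat x,\delta)=\inf\Big\{r:\ \sup_{\bar F}\mathbb P(\|\hat x-x^*\|>r)\le\delta\Big\},\qquad \mathcal E_k^*(\delta)=\inf_{\hat x}\mathcal E_k(\hat x,\delta),$$
where the supremum is over all operators satisfying Assumption 2. Unless stated otherwise, the constants $c,C$ and those implicit in $\asymp$ depend only on $(\alpha,h,\xi,\gamma)$.

## 4 Main Result

Set $\ell=\log(1/\delta)$, $\rho=\sqrt{d\alpha_k}$ and $\omega(r)=\min\{Nr^2,r\}$. Let $b_*>0$ be the unique solution of
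$$k\,\omega(b_*)^2\,(b_*/\rho)^d=\ell. \tag{4}$$

**Theorem 1.** *Under Assumptions 1 and 2, for all $d\ge1$, $N\in(0,\infty]$ and $3\le\ell\le k$,*
$$\mathcal E_k^*(\delta)^2\asymp\frac{d+\ell}k+\omega(b_*)^2,$$
*and the right-hand side equals (3). The lower bound holds already for $C^\infty$ gradient maps $\bar F$ whose Jacobian is $N$-Lipschitz.*

Appendices A.1 and A.2 contain the proof.

Equation (4) has a simple meaning. The iterates stay at distance about $\rho$ from $x^*$, so a ball of radius $b<\rho$ around $x^*$ receives roughly $k(b/\rho)^d$ visits. Inside this ball the operator can be changed by about $\omega(b)$, which moves the fixed point by a comparable amount. The radius $b_*$ is where that change becomes detectable.

### 4.1 Optimality of Averaging in High Dimension

**Corollary 1.** *If in addition $d\ge\log k$, then*
$$\mathcal E_k^*(\delta)^2\asymp\mathcal E_k(y_k,\delta)^2\asymp\frac{d+\ell}k+\min\{N^2d^2\alpha_k^2,\ d\alpha_k\}.$$

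*Proof.* The minimum equals $\omega(\rho)^2$, and the upper bound for $y_k$ is (8) below. If $b_*<\rho$, then (4) gives $(\rho/b_*)^d\le k\rho^2\le kd\le4^d$. So in all cases $\omega(b_*)\ge\omega(\rho)/16$, and Theorem 1 gives the lower bound. ∎

For $d\ge\log(k/\delta)$ we have $f\asymp d$, and (2) is at most a constant times this expression. Thus neither a better proof nor a better estimator can improve (2) in that range. The factor $f^2$ is needed because of the dimension. In our model, $\delta$ contributes only the term $\ell/k$ here.

### 4.2 Improvement in Fixed Dimension

Reading off the exponents in (3) gives the following.

**Corollary 2.** *Fix $d$, $N$ and $\delta\le e^{-3}$. As $k\to\infty$, with constants also depending on these parameters,*
$$\mathcal E_k^*(\delta)^2\asymp k^{-\min\{1,\,(4+2\xi d)/(4+d)\}}\quad(N<\infty),\qquad \mathcal E_k^*(\delta)^2\asymp k^{-(2+\xi d)/(2+d)}\quad(N=\infty).$$

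So the rate $1/k$ is attainable exactly when $\xi\ge1/2$. Without pseudo-smoothness it is unattainable for every $\xi<1$. On the positive side, a single run with a constant step size determines $x^*$ with squared error $k^{-4/(4+d)}$ when $N<\infty$.

### 4.3 The Exact Gain over Averaging

Let $H(u)=\frac12(u-1-\log u)$. For $\lambda\in[0,\infty)$, let $u(\lambda)\in(0,1]$ solve $H(u)=\lambda$, and set $u(\infty)=0$.

**Theorem 2.** *Under Assumptions 1 and 2, fix $\xi\in(0,1)$, $N\in(0,\infty)$ and $\delta\le e^{-3}$. Let $k\to\infty$ with $d=d_k$ such that*
$$d\alpha_k\to0,\qquad kd\alpha_k^2\to\infty,\qquad d^{-1}\log(kd\alpha_k^2)\to\lambda\in[0,\infty].$$
*Then, with $B_k=Nd\alpha_k/(2\nu^2)$,*
$$\frac{\mathcal E_k(y_k,\delta)}{B_k}\to\frac1{1-\xi},\qquad\qquad \frac{\mathcal E_k^*(\delta)}{B_k}\to u(\lambda).$$

Appendix A.3 contains the proof.

The first condition makes the iterates converge, and the second says that $B_k$ dominates $\sqrt{d/k}$. When $d\gg\log k$ we have $u=1$. The only possible gain is then the factor $1-\xi$, and it is obtained by discarding early iterates. To halve the error again, $kd\alpha_k^2$ must reach $e^{(H(1/2)+o(1))d}$, where $H(1/2)\approx0.097$.

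## 5 Application to Stochastic Gradient Descent

Consider objectives $U$ with $\nu I\preceq\nabla^2U\preceq(2-\nu)I$, an $N$-Lipschitz Hessian, and a minimizer of norm at most $\sqrt d$. SGD with standard Gaussian gradient noise is (1) with $\bar F(x)=x-\nabla U(x)$.

**Corollary 3.** *Fix $\xi\in(1/2,1)$, $N\in(0,\infty)$ and $\delta\le e^{-3}$, and let $d\to\infty$ with $k\ge d$. Some function of the SGD iterates has squared error $O(d/k)$ with probability $1-\delta$, uniformly over these objectives, if and only if $k=\Omega(d^{1/(2\xi-1)})$.*

*Proof.* These operators satisfy Assumption 2, so (8) gives sufficiency. They also include the hard instances of Theorem 1, so the lower bound of Corollary 1 applies to them. Along a subsequence with $k=o(d^{1/(2\xi-1)})$, we eventually have $d\ge\log k$. The ratio of the lower bound to $d/k$ is then at least $c\min\{N^2kd\alpha_k^2,\,k\alpha_k\}\to\infty$. ∎

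## 6 Conclusion

We have determined how accurately one SA trajectory locates the fixed point of a pseudo-smooth contraction under Gaussian noise. Once the dimension exceeds $\log k$, the curvature term of [11] reflects information that the trajectory does not contain. Reducing it by more than a constant factor requires changing the step sizes or the recursion. Whether the low-dimensional improvement extends to general subgaussian noise remains open.

## Appendix A. Proofs of Main Results

Write $\mathcal F_i=\sigma(w_1,\dots,w_i)$, $g(x)=\bar F(x)-x$, $A=J-I$ and $q(x)=g(x)-A(x-x^*)$. For $i<k$, the trajectory reveals
$$Y_i:=\frac{x_{i+1}-x_i}{\alpha_i}=g(x_i)+w_{i+1}=A(x_i-x^*)+q(x_i)+w_{i+1}. \tag{5}$$
Since $\|J\|\le\gamma$, the singular values of $A$ lie in $[\nu,2]$. Also $\|g(x)\|\le2\|x-x^*\|$ and $\|q(x)\|\le2\omega(\|x-x^*\|)$. The function $\omega$ is increasing, with $\omega(Kr)\le K^2\omega(r)$ for $K\ge1$.

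By the chain rule for relative entropy, the trajectory laws of two operators satisfy
$$\mathrm{KL}(P_0\|P_1)=\frac12\sum_{i<k}\mathbb E_0\|\bar F_1(x_i)-\bar F_0(x_i)\|^2. \tag{6}$$

We use the following standard facts.

- **(F1)** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $L\sqrt{2t}$ with probability at most $e^{-t}$ [4].
- **(F2)** The mass that a centered Gaussian gives to a symmetric convex set does not increase if the Gaussian is shifted or its covariance is increased [2].
- **(F3)** For $u\in(0,1]$, $\mathbb P(\chi_d^2\le ud)\le e^{-dH(u)}\le(eu)^{d/2}$. For fixed $u$, this probability is $e^{-d(H(u)+o(1))}$ as $d\to\infty$ (Chernoff, Cramér).
- **(F4)** The two error probabilities of any test of $P$ against $Q$ sum to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$. For every event $E$, $P(E)\log(1/Q(E))\le\mathrm{KL}(P\|Q)+\log2$. See [4, 17].
- **(F5)** If $a_i\ge0$ and $a_{i+1}\le(1-\nu\alpha_i)a_i+B\alpha_i^2$, then $a_i\le C(a_0+B)\alpha_i$. If $\xi>0$, $\mu>0$ and eventually $a_{i+1}=(1-\mu\alpha_i)^2a_i+\alpha_i^2$, then $a_i\sim\alpha_i/(2\mu)$ [6].

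If $x_0,\dots,x_{k-1}$ visit a set $D$ at least $n$ times, we write $\bar x_D,\bar Y_D,\bar w_D$ for the means of $x_i,Y_i,w_{i+1}$ over the first $n$ visits. Our estimators return $y_k$ whenever a quantity they need is undefined. Ties are broken by a fixed measurable rule.

### A.1 Proof of Theorem 1: Lower Bound

Let $b_1$ and $b_2$ solve (4) with $\omega(b)$ replaced by $b$ and by $Nb^2$, respectively, taking $b_2=0$ if $N=\infty$. Then $b_*=\max\{b_1,b_2\}$. Hence $\omega(b_*)^2=\min_j(\ell/k)(\rho/b_j)^d$, which is the minimum in (3).

Since $\delta<1/16$, we have $\frac12e^{-\ell/2}>2\delta$. By (F4), any two admissible operators with fixed points $x_0^*,x_1^*$ therefore satisfy
$$\mathrm{KL}(P_0\|P_1)\le\ell/2\quad\Longrightarrow\quad\mathcal E_k^*(\delta)\ge\tfrac12\|x_0^*-x_1^*\|. \tag{7}$$

**The term $(d+\ell)/k$.** Consider constant operators $\bar F\equiv\theta$. Taking $\theta=0$ and $\theta=\sqrt{\ell/k}\,e_1$ in (6) and (7) gives $\mathcal E_k^*(\delta)^2\ge\ell/(4k)$.

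Next draw $\theta$ uniformly from the ball of radius $\sqrt{d/k}$. Let $P$ be the joint law of $\theta$ and the trajectory. Let $Q$ be the law in which the trajectory is generated with $\bar F\equiv0$, independently of $\theta$. Then $\mathrm{KL}(P\|Q)\le d/2$. The event $E=\{\|\hat x-\theta\|\le e^{-2}\sqrt{d/k}\}$ has $Q(E)\le e^{-2d}$ by comparing volumes. So (F4) gives $P(E)\le0.6<1-\delta$, and hence $\mathcal E_k^*(\delta)^2\ge e^{-4}d/k$.

**The term $\omega(b_*)^2$.** If $b_*\ge\rho$, this term is at most $\ell/k$ by (4). Assume $b_*<\rho$, and put $b=b_*\sqrt{\alpha_0/(2e)}\le\sqrt d/2$.

Fix a smooth $\chi$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1,\infty)$. Define
$$\Phi(z)=\nabla\big[z_1\chi(\|z\|^2)\big]=\chi(\|z\|^2)e_1+2z_1\chi'(\|z\|^2)z.$$
Then $\Phi=e_1$ for $\|z\|\le1/2$, and $\Phi=0$ for $\|z\|\ge1$. The norm of $\Phi$ and the operator norms of its first two derivatives are bounded by some $L\ge2$ independent of $d$. Set
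$$a=\tfrac12\sqrt d\,e_1,\qquad\kappa=\frac{\gamma\,\omega(b)}L,\qquad\bar F_0\equiv a,\qquad\bar F_1(x)=a+\kappa\,\Phi\Big(\frac{x-a}b\Big).$$

The map $\bar F_1$ is a smooth gradient. Its first derivative is bounded by $\kappa L/b\le\gamma$, and its second by $\kappa L/b^2\le N$. Since $\kappa\le b/2$, its fixed point is $a+\kappa e_1$, which has norm at most $\sqrt d$. So both operators are admissible.

They differ by at most $\omega(b)$, and only where $\|x-a\|<b$. This region excludes $x_0$. For $1\le i<k$, apply Lemma 3 with $\mu=1$, where $v\ge\alpha_0\alpha_k/2$. With (F3) it gives
$$P_0(\|x_i-a\|\le b)\le\Big(\frac{2eb^2}{\alpha_0\rho^2}\Big)^{d/2}=(b_*/\rho)^d.$$
By (6) and (4), $\mathrm{KL}(P_0\|P_1)\le\ell/2$. Now (7) gives $\mathcal E_k^*(\delta)\ge\kappa/2\ge c\,\omega(b_*)$. ∎

### A.2 Proof of Theorem 1: Upper Bound

Lemma 1 gives $\sum_{i\le k}\mathbb E\|x_i-x^*\|^2\le Ck\rho^2$. Also $\omega(r)\le\omega(\rho)(1+r^2/\rho^2)$. Hence, by Lemma 2, with probability at least $1-e^{-t}$,
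$$\|y_k-x^*\|\le C\big(\omega(\rho)+\sqrt{(d+t)/k}\big). \tag{8}$$

Let $K\ge6$ be a constant chosen in Step 2. No constant $C$ before that choice depends on $K$. Put $b=Kb_*$. If $b>\rho$, then $\omega(\rho)\le K^2\omega(b_*)$, and (8) proves the theorem. So assume $b\le\rho$. By (4),
$$k\rho^2\ge k\,\omega(b)^2(b/\rho)^d\ge K^d\ell. \tag{9}$$
In particular $k\alpha_k\ge3K$, so $m:=\lceil1/\alpha_k\rceil\le k/8$.

**Step 1: localization.** By (8), (9) and $k\alpha_k\ge1$, we have $\|y_k-x^*\|\le C\rho$ except with probability $e^{-2}\delta$. By Lemma 1(ii), (F1) and (9), we have $\sum_{i\le k}\|x_i-x^*\|^2\le Ck\rho^2$ except with probability $e^{-2}\delta$.

There are at least $k/4$ integers in $[k/2,k-m)$. So on these two events, for a constant $C_1\ge1$,
$$\|y_k-x^*\|\le C_1\rho,\qquad\#\{i\in[k/2,k-m):\|x_i-x^*\|\le C_1\rho\}\ge k/8. \tag{10}$$

**Step 2: all nearby cells are well sampled.** Put $\eta=\nu/10$, $\beta=(1-\nu/2)^{-1}\in(1,2)$ and $r_j=\beta^jb$. Let $M\ge0$ be the first index with $r_M\ge C_1\rho$, so that $r_M\le2C_1\rho$.

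For $0\le j\le M$, fix a maximal $\eta r_j$-separated subset of $\mathbb R^d$. The closed balls of radius $\eta r_j$ around its points cover $\mathbb R^d$, and we call them the *cells of level $j$*. A cell is *nearby* if its center is within $3r_j$ of $x^*$. By comparing volumes, there are at most $e^{C_0d}$ nearby cells per level, where $C_0=\log(1+6/\eta)\ge4$. Set
$$t_j=\ell+C_0d+j+3,\qquad n_j=\big\lceil4t_j/(\eta\,\omega(b))^2\big\rceil.$$
Means over a cell of level $j$ use its first $n_j$ visits.

A nearby cell $D$ lies within $7C_1\rho$ of $x^*$. It contains a cube of side $2\eta r_j/\sqrt d$. So for $i\in[k/2,k-m)$, Lemma 4 gives
$$\mathbb P(x_{i+m}\in D\mid\mathcal F_i)\ge p_j\mathbf 1\{\|x_i-x^*\|\le C_1\rho\},\qquad p_j=e^{-Cd}(r_j/\rho)^d.$$

Apply both parts of Lemma 5 with $t=t_j$ to every nearby cell. The total failure probability is at most $2\sum_je^{C_0d-t_j}\le\delta/5$. Outside this failure event, and on (10), every nearby cell has at least $kp_j/16-mt_j$ visits.

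We check that this is at least $n_j$. By (9), and since $1\le m\le2/\alpha_k\le2d/\omega(b)^2$,
$$kp_j\ge e^{-Cd}K^d\beta^j\frac{\ell}{\omega(b)^2},\qquad n_j+mt_j\le Cd^2(j+1)\frac{\ell}{\omega(b)^2}.$$
So a large constant $K$ gives $kp_j/16\ge n_j+mt_j$ for all $d$ and $j$.

Therefore, with probability at least $1-\delta$, (10) holds, every nearby cell has $n_j$ visits, and
$$\|\bar w_D\|\le\frac{\sqrt d+\sqrt{2t_j}}{\sqrt{n_j}}\le\eta\,\omega(b)\quad\text{for every nearby cell }D. \tag{11}$$
We work on this event.

**Step 3: descent to scale $b$.** Set $\theta_M=y_k$. For $j=M,\dots,1$, choose a cell $D$ of level $j$ containing $\theta_j$, and let $\theta_{j-1}=\bar x_D+\bar Y_D$.

We show by induction that $\|\theta_j-x^*\|\le r_j$. It holds for $j=M$ by (10). If it holds for $j$, then $D$ is nearby and lies within $(1+2\eta)r_j$ of $x^*$. Since $\theta_{j-1}$ is the mean of $\bar F(x_i)+w_{i+1}$ over the selected visits,
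$$\|\theta_{j-1}-x^*\|\le\gamma(1+2\eta)r_j+\eta r_j\le(1-\nu/2)r_j=r_{j-1}.$$

**Step 4: reweighting.** Let $\mathcal D$ be the set of cells of level $0$ whose centers are within $2b$ of $\theta_0$. All of them are nearby. Choose a probability vector $\pi$ on $\mathcal D$ minimizing $\|\sum_D\pi_D\bar Y_D\|$, and output
$$\hat x=\sum_{D\in\mathcal D}\pi_D\bar x_D.$$
By (5) and (11), every $D\in\mathcal D$ satisfies
$$\|\bar Y_D-A(\bar x_D-x^*)\|\le2\omega(3.1b)+\eta\,\omega(b)\le20\,\omega(b). \tag{12}$$

For a unit vector $v$, take a cell $D$ of level $0$ containing $x^*+bv/2$. It belongs to $\mathcal D$, and $\langle\bar x_D-x^*,v\rangle\ge b/2-2\eta b>0$. By separation, $x^*$ is a convex combination of the $\bar x_D$.

Using those weights in (12) shows that the minimum defining $\pi$ is at most $20\,\omega(b)$. A second use of (12) gives $\|A(\hat x-x^*)\|\le40\,\omega(b)$. Hence $\|\hat x-x^*\|\le40K^2\omega(b_*)/\nu$. ∎

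### A.3 Proof of Theorem 2

Constants may now also depend on $N,\delta,\lambda$, and $O(\cdot)$ and $o(\cdot)$ may depend on the auxiliary parameters fixed below. Write $u=u(\lambda)$. The hypotheses give $\sqrt{d/k}=o(B_k)$, and they give $d\to\infty$ if $\lambda<\infty$.

**The error of averaging.** Lemmas 1 and 2 with (F5) give
$$\mathcal E_k(y_k,\delta)\le\frac{Nd}{\nu(k+1)}\sum_{i\le k}s_i+o(B_k)=\frac{1+o(1)}{1-\xi}B_k.$$

For the reverse bound, fix $\mu\in(\nu,1)$ and take
$$\bar F(x)=(1-\mu)x+N\psi(\|x\|^2)e_1,\qquad\psi(t)=\frac t{1+t/t_0},\qquad t_0=\Big(\frac{\mu-\nu}N\Big)^2.$$
The second summand equals $q(x)$ and is $(\mu-\nu)$-Lipschitz. So $\bar F$ is admissible, with $x^*=0$ and $A=-\mu I$.

Put $\mu'=2\mu-\nu$. Then $\|g(x)\|\le\mu'\|x\|$, so for large $i$,
$$\mathbb E\|x_{i+1}\|^2\ge(1-\mu'\alpha_i)^2\,\mathbb E\|x_i\|^2+d\alpha_i^2.$$
Moreover $\psi(t)\ge t-t^2/t_0$, and $\mathbb E\|x_i\|^4\le C(d\alpha_i)^2$ by Lemma 1(i). For fixed $\tau\in(0,1)$, (F5) therefore gives $\mathbb E\psi(\|x_i\|^2)\ge(1-o(1))d\alpha_i/(2\mu')$, uniformly over $\tau k\le i\le k$. Since $\psi\ge0$, the identity in Lemma 2 yields
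$$\mathbb E\|y_k\|\ge(1-o(1))\,\frac{Nd\alpha_k}{2\mu\mu'}\cdot\frac{1-\tau^{1-\xi}}{1-\xi}.$$
By Lemma 2 and (F1), $\|y_k\|$ is within $o(B_k)$ of its mean with probability tending to one. Let $\tau\downarrow0$ and $\mu\downarrow\nu$.

**Lower bound for all estimators.** We may assume $\lambda<\infty$. Fix $u'\in(0,u)$, $\mu\in(\nu,1)$ and $\eta>0$. Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[1,\infty)$, and satisfies $1-\chi(t)\le(1+\eta)t$. Set
$$R^2=\frac{u'd\alpha_k}{2\mu},\qquad\kappa=\frac{NR^2}{1+2\eta},\qquad a=\tfrac12\sqrt d\,e_1,$$
$$\bar F_0(x)=a+(1-\mu)(x-a),\qquad\bar F_\pm(x)=\bar F_0(x)\pm\kappa\,\chi\big(\|x-a\|^2/R^2\big)e_1.$$

Since $\kappa=o(R)$, for large $k$ the maps $\bar F_\pm$ are $\gamma$-contractions. Their fixed points are $x_\pm^*=a\pm\kappa e_1/\mu$, and their Jacobians there are $(1-\mu)I$. Their remainders satisfy
$$\|q(x)\|=\kappa\big(1-\chi(\|x-a\|^2/R^2)\big)\le\frac{1+\eta}{1+2\eta}N\|x-a\|^2.$$
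Where $q\ne0$, the ratio $\|x-a\|/R$ is bounded below, so $\|x-a\|=(1+o(1))\|x-x_\pm^*\|$ uniformly. Thus both maps are eventually admissible.

By (6), Lemma 3 and $H(u')>\lambda$,
$$\mathrm{KL}(P_0\|P_\pm)\le\tfrac12k\kappa^2e^{-dH(u')}=e^{d(\lambda-H(u')+o(1))}\to0.$$
By Pinsker's inequality, the total variation distance between $P_+$ and $P_-$ tends to zero. Hence eventually
$$\mathcal E_k^*(\delta)\ge\frac\kappa\mu=\frac{u'\nu^2}{(1+2\eta)\mu^2}B_k.$$
Let $u'\uparrow u$, $\mu\downarrow\nu$ and $\eta\downarrow0$.

**Upper bound for $\lambda\in\{0,\infty\}$.** If $\lambda=0$, average the iterates with $\lfloor\tau k\rfloor\le i\le k$. Lemma 2 bounds the error by $(\tau^{-\xi}+o(1))B_k$, and we let $\tau\uparrow1$.

If $\lambda=\infty$, the first entry of the minimum in (3) is
$$(Nd\alpha_k)^2\big(\ell/(kN^2d^2\alpha_k^2)\big)^{4/(d+4)}=o(B_k^2),$$
so Theorem 1 suffices.

**Upper bound for $0<\lambda<\infty$.** Here $\xi<1/2$, $d$ is of order $\log k$, and $k\alpha_k^2=e^{d(\lambda+o(1))}$. Fix $u'\in(u,1)$, $\tau\in(1/2,1)$ and a small $\eta\le1/10$. Put
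$$\sigma^2=\max_{\tau k\le i\le k}s_i\sim\frac{\tau^{-\xi}\alpha_k}{2\nu},\qquad R^2=u'd\sigma^2,\qquad n=\Big\lceil\frac{d^2}{\eta^2R^4}\Big\rceil=O(\alpha_k^{-2}).$$

*The estimator.* Fix a maximal $(\eta R/2)$-separated set in $\mathbb R^d$, and let $z$ be its point nearest to $y_k$. Fix an $\eta$-net $\mathcal V$ of the unit sphere with at most $(3/\eta)^d$ points. For $v\in\mathcal V$, define the convex set
$$D_{z,v}=\{x:\ \|x-z\|\le(1+9\eta)R,\ \ \langle x-z,v\rangle\ge4\eta R\}.$$
Let $\bar x_v,\bar Y_v$ be the means over its first $n$ visits. Choose a probability vector $\pi$ with $\sum_v\pi_v\bar Y_v=0$, and output $\hat x=\sum_v\pi_v\bar x_v$.

*Linearization.* Let $X_0=-x^*$ and $X_{i+1}=(I+\alpha_iA)X_i+\alpha_iw_{i+1}$. This is the error process of an admissible affine operator. By Lemma 1(i) with $t=2\log k$, and by (8) with $t=d$, with probability $1-o(1)$,
$$\|x_i-x^*\|^2,\ \|X_i\|^2\le Cd\alpha_i\quad(i\le k),\qquad\|z-x^*\|\le\eta R. \tag{13}$$
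On this event, $\Delta_i=\|x_i-x^*-X_i\|$ satisfies $\Delta_0=0$ and $\Delta_{i+1}\le(1-\nu\alpha_i)\Delta_i+Cd\alpha_i^2$. By (F5), $\Delta_i\le Cd\alpha_i\le\eta R$ for $\tau k\le i\le k$ and large $k$.

Let $S_v=\{x:\|x\|\le R,\ |\langle x,v\rangle|\le\eta R\}$. For these $i$ we have $\|x_i-z-X_i\|\le2\eta R$, so
$$X_i\in S_v+7\eta Rv\quad\Longrightarrow\quad x_i\in D_{z,v}. \tag{14}$$

*Counting visits.* Put $m=\lceil d/\alpha_k\rceil=o(k)$ and let $\tau k\le i<k-m$. Given $\mathcal F_i$, the vector $X_{i+m}$ is Gaussian. On $\{\|X_i\|^2\le Cd\alpha_i\}$, its mean has norm at most $e^{-\nu d}\|X_i\|\le\eta R$. Its covariance $V$ satisfies
$$c\alpha_kI\preceq\alpha_k^2\sum_{j<m}(1-4\alpha_k)^{2j}I\preceq V\preceq\sigma^2I.$$

Let $Z\sim\mathcal N(0,V)$ and $\|\zeta\|\le8\eta R$. Symmetry of $S_v$ gives
$$\mathbb P(Z\in S_v+\zeta)=e^{-\zeta^\top V^{-1}\zeta/2}\,\mathbb E\big[\mathbf 1_{S_v}(Z)\cosh(\zeta^\top V^{-1}Z)\big]\ge e^{-C\eta^2d}\,\mathbb P(Z\in S_v),$$
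with $C$ independent of $\eta$. By (F2), we may replace $V$ by $\sigma^2I$ in the last probability. The norm and direction of an isotropic Gaussian are independent, so Chebyshev's inequality for the direction gives
$$\mathbb P(Z\in S_v)\ge\big(1-1/(\eta^2d)\big)\,\mathbb P(\chi_d^2\le u'd).$$
By (F3), the conditional probability of $X_{i+m}\in S_v+7\eta Rv$ is thus at least
$$p=e^{-d(H(u')+C\eta^2+o(1))}.$$
Since $H(u')<\lambda$, for small $\eta$ we eventually have $kp\ge e^{c'd}\alpha_k^{-2}$ for some $c'>0$.

Apply Lemma 5 with $t=d^2/8$. Use part (i) for each $v\in\mathcal V$. Use part (ii) for each set $D_{z',v}$, where $z'$ is one of the at most $5^d$ net points within $\eta R$ of $x^*$. The total failure probability is $o(1)$. By (13) and (14), with probability $1-o(1)$ every $D_{z,v}$ has at least
$$\tfrac p2\big((1-\tau)k-m-1\big)-mt\ge n$$
visits, and its noise mean has norm at most $d/\sqrt n\le\eta R^2$.

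*The error.* Every $x\in D_{z,v}$ satisfies $\|x-x^*\|\le(1+10\eta)R\le2R$ and $\langle x-x^*,v\rangle\ge3\eta R$. By (5),
$$\|\bar Y_v-A(\bar x_v-x^*)\|\le\big(N(1+10\eta)^2+\eta\big)R^2. \tag{15}$$
For a unit vector $e$, pick $v\in\mathcal V$ within $\eta$ of $A^\top e/\|A^\top e\|$. Then $\langle A(\bar x_v-x^*),e\rangle\ge\nu\eta R$. Since $R\to0$, (15) gives $\langle\bar Y_v,e\rangle>0$. So $0$ lies in the convex hull of the $\bar Y_v$, and $\pi$ exists.

Averaging (15) with the weights $\pi$ gives
$$\|\hat x-x^*\|\le\nu^{-1}\big(N(1+10\eta)^2+\eta\big)R^2.$$
All estimates are uniform over admissible operators, and $NR^2/\nu\sim u'\tau^{-\xi}B_k$. Let $\eta\downarrow0$, then $\tau\uparrow1$ and $u'\downarrow u$. ∎

## Appendix B. Technical Lemmas

Define $s_0=1$ and $s_{i+1}=(1-\nu\alpha_i)^2s_i+\alpha_i^2$. By (F5), $s_i\le C\alpha_i$, and $s_i\sim\alpha_i/(2\nu)$ if $\xi>0$.

**Lemma 1.** *(i) We have $\mathbb E\|x_i-x^*\|^2\le ds_i$. With probability at least $1-e^{-t}$, $\|x_i-x^*\|\le\sqrt{s_i}(\sqrt d+\sqrt{2t})$.*

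*(ii) The map $(w_1,\dots,w_k)\mapsto(x_0,\dots,x_k)$ is $C$-Lipschitz for the Euclidean norms.*

*Proof.* The map $x\mapsto x+\alpha_ig(x)$ is $(1-\nu\alpha_i)$-Lipschitz and fixes $x^*$. This gives the second moment bound by induction.

For two noise sequences, let $D_i=\|x_i-x_i'\|$ and $W_i=\|w_i-w_i'\|$. Then
$$D_0=0,\qquad D_{i+1}\le(1-\nu\alpha_i)D_i+\alpha_iW_{i+1}.$$
Unrolling and applying Cauchy–Schwarz gives $D_i^2\le s_i\sum_jW_j^2$. So (F1) proves (i).

By convexity, $D_{i+1}^2\le(1-\nu\alpha_i)D_i^2+\alpha_iW_{i+1}^2/\nu$. Therefore
$$\sum_{i\le k}D_i^2\le\nu^{-1}\sum_{j<k}\alpha_jT_jW_{j+1}^2,\qquad T_k=0,\quad T_{j-1}=1+(1-\nu\alpha_j)T_j.$$
Choose $j_0$ with $\alpha_j^{-1}-\alpha_{j-1}^{-1}\le\nu/2$ for all $j>j_0$. Backward induction gives $T_j\le2/(\nu\alpha_j)$ for $j\ge j_0$. For $j<j_0$ we have $T_j\le j_0+2/(\nu\alpha_{j_0})$. Thus $\alpha_jT_j\le C$, which proves (ii). ∎

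**Lemma 2.** *Fix $\tau\in[0,1)$, and let $j=\lfloor\tau k\rfloor$, $n=k-j+1$ and $y=\frac1n\sum_{i=j}^kx_i$. Then*
$$A(y-x^*)=-\frac1n\sum_{i=j}^kq(x_i)+\zeta,\qquad\mathbb E\|\zeta\|\le C_\tau\sqrt{d/k}.$$
*Moreover $\|y-x^*\|$ is a $C_\tau/\sqrt k$-Lipschitz function of the noise. Hence, with probability at least $1-e^{-t}$,*
$$\|y-x^*\|\le\frac1{\nu n}\sum_{i=j}^k\mathbb E\|q(x_i)\|+C_\tau\sqrt{(d+t)/k}.$$

*Proof.* By (5), $n\zeta=\sum_{i=j}^k(Y_i-w_{i+1})$. The sum of the noise terms has expected norm at most $\sqrt{nd}$. Summation by parts gives
$$\sum_{i=j}^kY_i=\frac{x_{k+1}-x^*}{\alpha_k}-\frac{x_j-x^*}{\alpha_j}-\sum_{i=j+1}^k(\alpha_i^{-1}-\alpha_{i-1}^{-1})(x_i-x^*).$$
Use Lemma 1(i) and $\sqrt{\alpha_i}(\alpha_i^{-1}-\alpha_{i-1}^{-1})\le2(\alpha_i^{-1/2}-\alpha_{i-1}^{-1/2})$. They bound the expected norm of this sum by $C\sqrt{d/\alpha_k}\le C\sqrt{dk}$. The remaining claims follow from Lemma 1(ii) and (F1). ∎

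**Lemma 3.** *Let $\bar F(x)=a+(1-\mu)(x-a)$ with $\mu\in(0,1]$, and put $v=\min\{\alpha_0^2,\ \alpha_k/(2\mu)\}$. For $1\le i\le k$ and $u\in(0,1]$,*
$$\mathbb P(\|x_i-a\|^2\le udv)\le e^{-dH(u)}.$$

*Proof.* The vector $x_i$ is Gaussian with covariance $v_iI$, where $v_1=\alpha_0^2$ and $v_{i+1}=(1-\mu\alpha_i)^2v_i+\alpha_i^2$. If $v_i\ge v$ and $i<k$, then $v_{i+1}\ge v+\alpha_i(\alpha_i-2\mu v)\ge v$. Now apply (F2) and (F3). ∎

The next lemma is a discrete version of the standard bridge argument for transition densities of diffusions.

**Lemma 4.** *Fix $C'\ge1$. Let $m=\lceil1/\alpha_k\rceil$ and $k/2\le i\le k-m$. If $x_i$ and $z$ are within $C'\rho$ of $x^*$, then the conditional density of $x_{i+m}$ at $z$, given $\mathcal F_i$, is at least $e^{-Cd}\alpha_k^{-d/2}$. Here $C$ depends only on $C'$.*

*Proof.* Put $n=i+m$ and $S_j=\sum_{l=j}^{n-1}\alpha_l^2$. On this range $\alpha_k\le\alpha_l\le2\alpha_k$. So $S_j\ge(n-j)\alpha_k^2$ and $\alpha_k\le S_i\le8\alpha_k$.

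Let $Q$ be the law of the walk $X_i=x_i$, $X_{j+1}=X_j+\alpha_jW_{j+1}$, with independent standard Gaussian $W_j$. The law of the SA path has density $e^\Lambda$ with respect to $Q$, where
$$\Lambda=\sum_{j=i}^{n-1}\Big(\langle g(X_j),W_{j+1}\rangle-\tfrac12\|g(X_j)\|^2\Big).$$
Write $\mathbb E_z$ for expectation under $Q$ given $X_n=z$. By Jensen's inequality, the density we seek is at least
$$(2\pi S_i)^{-d/2}\,e^{-\|z-x_i\|^2/(2S_i)}\,e^{\mathbb E_z\Lambda}.$$
Since $\|z-x_i\|^2\le CdS_i$, it suffices to show $\mathbb E_z\Lambda\ge-Cd$.

Under the bridge, $z-X_j$ is Gaussian with mean $(S_j/S_i)(z-x_i)$ and covariance at most $S_jI$. Hence $\mathbb E_z\|z-X_j\|^2\le CdS_j$, and so $\mathbb E_z\|g(X_j)\|^2\le C\rho^2$. Also,
$$\mathbb E_z[W_{j+1}\mid X_i,\dots,X_j]=\alpha_j(z-X_j)/S_j,$$
which has $L^2$ norm at most $C\sqrt{d/(n-j)}$. By Cauchy–Schwarz,
$$\mathbb E_z\Lambda\ge-C\sum_{j=i}^{n-1}\Big(\rho\sqrt{d/(n-j)}+\rho^2\Big)\ge-C\big(\rho\sqrt{dm}+m\rho^2\big)\ge-Cd.\qquad∎$$

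**Lemma 5.** *(i) For $i$ in a finite index set, let $G_i\in\mathcal F_i$ and $E_i\in\mathcal F_{i+m}$ satisfy $\mathbb P(E_i\mid\mathcal F_i)\ge p\mathbf 1_{G_i}$. With probability at least $1-e^{-t}$,*
$$\sum_i\mathbf 1_{E_i}\ge\frac p2\sum_i\mathbf 1_{G_i}-mt.$$

*(ii) Let $D$ be a deterministic Borel set. The probability that $D$ has at least $n$ visits and $\|\bar w_D\|>(\sqrt d+\sqrt{2t})/\sqrt n$ is at most $e^{-t}$.*

*Proof.* (i) Put $Z_i=\frac p2\mathbf 1_{G_i}-\mathbf 1_{E_i}$. Since $1-e^{-1}\ge1/2$, we have $\mathbb E[e^{Z_i}\mid\mathcal F_i]\le1$. By successive conditioning, the sum of the $Z_i$ over any one residue class modulo $m$ has exponential moment at most $1$. Convexity then gives $\mathbb E\exp(m^{-1}\sum_iZ_i)\le1$. Apply Markov's inequality.

(ii) List the visit times before $k$, followed by all times $k,k+1,\dots$. These are strictly increasing finite stopping times. The noise vectors immediately following them are therefore i.i.d. standard Gaussian. When there are at least $n$ visits, $\bar w_D$ is the mean of the first $n$ of these vectors. Apply (F1). ∎
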